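\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Alg}{\mathsf{Alg}}
\newcommand{\Path}{\mathsf{PaTh}}
\newcommand{\PPT}{\mathsf{PPT}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\hs}{\widehat{\sigma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{Perturbed Path Thresholding: A Sharp, Dimension-Free Condition\\ for Tuning-Free Sparse Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to run an arbitrary sparse regression algorithm when neither the sparsity $k$ nor the noise variance $\sigma^2$ is known. The path thresholding method of Vats and Baraniuk does this with order $k\log p$ observations, where $p$ is the number of variables. We propose perturbed path thresholding ($\PPT$), which reruns the algorithm after dilating or rotating the residual. Its sample size condition contains neither $k$ nor $p$: at a small error level $\alpha$, it asks for $n\ge C\log(1/\alpha)$ and $n\ge(8+o(1))\sigma^2\log(1/\alpha)/(\rho\beta_{\min}^2)$, where $\rho$ is a restricted eigenvalue and $\beta_{\min}$ is the smallest non-zero magnitude. The algorithm needs to be reliable only at the true sparsity and the true noise level, and its failure probability enters the error bound with a polynomial factor. We show that the constant $8$ is optimal, that some polynomial factor is unavoidable, and that every rule that only inspects the solution path must pay a factor $\log p$.
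\end{abstract}

\section{Introduction}

Many problems in genomics, imaging and graphical modeling reduce to locating the non-zero entries of a $k$-sparse vector $\beta^*\in\R^p$ from $n$ observations $y=X\beta^*+w$. Algorithms such as the Lasso \cite{lasso} and OMP \cite{omp} solve this problem once a tuning parameter has been set correctly. The correct value depends on $k$ or on the noise variance $\sigma^2$, and both are usually unknown.

Vats and Baraniuk \cite{VB} proposed path thresholding ($\Path$), which removes the tuning parameter from \emph{any} algorithm. Suppose that the algorithm, when given $k$, fails with probability at most $p^{-c}$ for some $c>1$. Their Theorem~4.1 states that $\Path$ recovers the support with probability $1-O(p^{1-(1-\epsilon)c})$, for a suitable small $\epsilon$, if
\begin{equation}\label{eq:VB}
n\ge\frac{2ck\log p}{\rho_{2k}}+\frac{8\sigma c\sqrt k\log p}{\beta_{\min}\rho_{2k}^2}+\frac{8\sigma^2c\log p}{\beta_{\min}^2\rho_{2k}^2}.
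\end{equation}
Here $\beta_{\min}$ is the smallest non-zero magnitude in $\beta^*$ and $\rho_{2k}$ is a restricted eigenvalue. They asked whether \eqref{eq:VB} is tight and whether its dependence on $k$ can be reduced.

Other ways of choosing a point on a solution path include high-dimensional information criteria \cite{ebic,kim,BGH} and residual ratio thresholding \cite{rrt,grrt}. Like $\Path$, they guard against all the variables that the algorithm might have selected, so their thresholds grow with $\log p$. The square-root and scaled Lasso \cite{sqrt,scaled}, the pivotal information criterion \cite{pic}, and the adaptive selectors of \cite{NT} are particular estimators and do not transfer the guarantee of a given algorithm. The selective tests of Fithian et al.\ \cite{fithian} do adapt to the algorithm. They apply to nested paths, and their guarantees concern false rejections, whereas exact recovery also requires every incomplete model to be rejected.

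In this paper, we construct a method, called $\PPT$, that replaces \eqref{eq:VB} by
\[
n\ge\max\Big\{C,\ \frac{(8+o(1))\,\sigma^2}{\beta_{\min}^2\rho_{2k}}\Big\}\log(1/\alpha),
\]
where $\alpha$ is a chosen error level. Thus (i)~both terms containing $k$ disappear, (ii)~$\log p$ disappears, and (iii)~$\rho_{2k}^2$ becomes $\rho_{2k}$. The second term in the maximum is, with its constant, the cost of testing between two known vectors at a known noise level. The error probability is at most $\alpha$ plus about $(k^2/\alpha^3)\log n$ times that of the algorithm. The gain comes from calling the algorithm on perturbed observations, and we prove that the original path alone cannot provide it.

Several ingredients are borrowed. Resampling a residual on its sphere is the basis of rotation tests \cite{langsrud}, of residual prediction tests \cite{SB}, and of \cite{fithian}. Tests built on reversible moves go back to Besag and Clifford \cite{BC}. Stability of a selected support is used as a certificate in \cite{stab,TS,GC}, and our volume argument is a form of Shannon's sphere packing \cite{shannon}. Our contribution is the design of the perturbations and a power analysis that holds for every algorithm, including those whose paths are not nested.

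Section~\ref{sec:ps} sets up the problem and Section~\ref{sec:alg} describes $\PPT$. Section~\ref{sec:main} states its guarantees. Section~\ref{sec:lower} compares it with path rules and proves lower bounds. Section~\ref{sec:conc} concludes, and the appendix proves the guarantees.

\section{Problem Formulation}\label{sec:ps}

We observe $X\in\R^{n\times p}$ and $y=X\beta^*+w$, under the following assumptions.
\begin{itemize}
\item[(A1)] The matrix $X$ is fixed.
\item[(A2)] The noise is $w\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$.
\item[(A3)] The support $S^*$ of $\beta^*$ has size $k$, where $1\le k\le n/2$.
\end{itemize}
The bound $k\le n/2$ is implied by \eqref{eq:VB} for normalized columns. It also holds whenever $p\ge 2k$ and $\rho_{2k}>0$.

Norms are Euclidean, and $\bar\Phi$ is the standard normal tail function. Let $\Pi[S]$ be the projection onto the span of the columns indexed by $S$, and let $\Pi^\perp[S]=I-\Pi[S]$. With $q_R=n-\operatorname{rank}(X_R)-1$, define the variance estimate of a set $R$ and the \emph{gain} of $S$ over $R$ by
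\[
\hs_R^2=\frac{\|\Pi^\perp[R]y\|^2}{q_R},\qquad
Q_y(R,S)=\frac{\|\Pi^\perp[R]y\|^2-\|\Pi^\perp[R\cup S]y\|^2}{\|\Pi^\perp[R]y\|^2/q_R}.
\]

\section{Perturbed Path Thresholding ($\PPT$)}\label{sec:alg}

A sparse regression algorithm is any family of measurable maps $\Alg_s$, for $0\le s\le N=\min\{p,\lfloor n/2\rfloor\}$, where $\Alg_s(y)$ is a set of $s$ variables. We suppress the dependence on $X$. The sets $\hS_s=\Alg_s(y)$ form the \emph{solution path}. A randomized algorithm is covered by using the same seed in all calls, because our error bounds can be averaged over the seed.

\subsection{Motivating Example}

Let $X^TX=nI$ and let the non-zero entries of $\beta^*$ be equal. $\Path$ stops when the largest decrease in loss from one more variable, divided by the current variance estimate, is below $2c\log p$. At $s=0$ this ratio tends to $n/k$ as $\sigma\to0$. Hence $\Path$ returns the empty set if $n<2ck\log p$ and the noise is small. The variance estimate has absorbed the signal. Later points on the path could give a better estimate, but they may be overfitted.

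Overfitting can be detected by rerunning the algorithm. Suppose that it scans null variables and proposes the first whose $z$-score $t$ exceeds some $t_0\ge0$. Change $y$ so that $t^2$ decreases by $2\ell$. The variable is proposed again with probability at most $\bar\Phi(\sqrt{t_0^2+2\ell})/\bar\Phi(t_0)\le e^{-\ell}$, whatever $t_0$ and $p$ are. We need perturbations that have this effect on every algorithm and that the true support survives.

\subsection{Overview of $\PPT$}

The inputs are an error level $\alpha$ and a slack $\epsilon$. Set $\tau=\epsilon^2$ and
\begin{gather*}
\eta=\frac{4\log(16n/\alpha)}{\tau n},\qquad \ell_j=(1+3\tau)\log(j/\alpha)\quad(j\ge1),\qquad M=\lceil 8/\tau^2\rceil,\\
L_r=\big\lceil((r+1)/\alpha^3)^{1+\epsilon}\big\rceil,\qquad
\Theta=\{(1+\tau)^{-i/2}:i=0,1,\dots\}\cap[n^{-1/2},1].
\end{gather*}
The two \emph{dilations} of $y$ about $S$ are
\[
T_S^\pm y=\Pi[S]y\pm(1+\eta)\Pi^\perp[S]y .
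\]
We call $S=\hS_s$ \emph{firm} if $\Alg_s(T_S^+y)=\Alg_s(T_S^-y)=S$. For $\theta\in(0,1]$, a \emph{$\theta$-rotation} of $y$ about $R$ is
\begin{equation}\label{eq:rot}
y'=\Pi[R]y+\sqrt{1-\theta^2}\,e+\theta\,\hs_R\,\zeta,\qquad e=\Pi^\perp[R]y .
\end{equation}
Here $\zeta$ is uniform on the sphere of radius $\sqrt{q_R}$ in the $q_R$-dimensional space orthogonal to $e$ and to the columns of $X_R$. A rotation preserves the fit and the length of the residual. We say that it \emph{lowers the gain of $S$ at level $\ell$} if
\begin{equation}\label{eq:lower}
Q_y(R,S)-Q_{y'}(R,S)\ge2\ell+\frac{\theta^2|S\setminus R|}{\tau}
\quad\text{and}\quad
\ell\le\theta^2\big(Q_{y'}(R,S)+2\ell\big)\le4\ell .
\end{equation}

\medskip\noindent\textbf{Algorithm 1 ($\PPT$).} Compute the path and find its firm sets. For $r=0,1,\dots,N$, apply the following tests to $R=\hS_r$. The output $\hS$ is the first set that passes all four, or $\hS_N$ if none does.
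\begin{itemize}
\item[(T1)] $R$ is firm, and $\hs_R^2\le(1+3\tau)\hs_S^2$ for every firm set $S$ on the path.
\item[(T2)] $Q_y(R,\hS_s)\le2(1+2\tau)|\hS_s\setminus R|\log(p/\alpha)$ for every $s>r$.
\item[(T3)] For each $\theta\in\Theta$, draw $L_r$ independent $\theta$-rotations $y'$ about $R$. All of them satisfy $\Alg_r(y')=R$.
\item[(T4)] There are no $s>r$, $\theta\in\Theta$, and $y'$ among the first $M$ of these $\theta$-rotations such that $y'$ lowers the gain of $\hS_s$ at level $\ell_{s-r}$ and $\Alg_s(y')=\hS_s$.
\end{itemize}

Test (T1) compares $R$ with a variance estimate that is not overfitted. Test (T2) is a multiple $F$-test in the manner of \cite{BHL}, and is a block form of the test in $\Path$. Test (T4) rejects $R$ when a larger set is still selected after its advantage has been reduced. Test (T3) deals with the opposite danger, that the algorithm chose $R$ because the noise happens to hide the missing variables.

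\begin{remark}[Computational Complexity]
Tests (T1) and (T2) are deterministic and use $3(N+1)$ calls to $\Alg$ in total. For fixed $\epsilon$, tests (T3) and (T4) add $O(k(L_k+N)\log n)$ calls up to level $k$. Thus $\PPT$ runs in time polynomial in $n$, $p$ and $1/\alpha$ whenever $\Alg$ runs in polynomial time.
\end{remark}

\section{Tuning-Free Property of $\PPT$}\label{sec:main}

The algorithm enters our results only through
\[
\delta=\Pr(\Alg_k(y)\ne S^*).
\]
Assumption (A5) of \cite{VB} is that $\delta\le p^{-c}$ for some $c>1$. As in \cite{VB}, let
\[
\beta_{\min}=\min_{i\in S^*}|\beta_i^*|,\qquad
\rho_{2k}=\min\Big\{\frac{\|Xv\|^2}{n\|v\|^2}:v\ne0,\ |\operatorname{supp}(v)\cup S^*|\le2k\Big\}.
\]

\begin{theorem}\label{thm:main}
For every sufficiently small $\epsilon>0$ there are $C$ and $\alpha_0>0$, depending only on $\epsilon$, with the following property. Assume (A1)--(A3), $\alpha\le\alpha_0$ and $n\ge C\log(1/\alpha)$. Then, with probability at least
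\begin{equation}\label{eq:prob}
1-\alpha-(k^2/\alpha^3)^{1+2\epsilon}\,\delta\log n,
\end{equation}
either $\hS=S^*$, or $|\hS|<k$ and
\begin{equation}\label{eq:bias}
\|\Pi^\perp[\hS]X\beta^*\|^2/\sigma^2<8(1+\epsilon)\log(1/\alpha)+C|S^*\setminus\hS| .
\end{equation}
In particular, $\hS=S^*$ with probability at least \eqref{eq:prob} if
\begin{equation}\label{eq:n}
n\ge\frac{8(1+2\epsilon)\,\sigma^2\log(1/\alpha)}{\beta_{\min}^2\,\rho_{2k}} .
\end{equation}
\end{theorem}

If we keep a factor $\log p$, the rotations can be omitted and the multiplier of $\delta$ nearly vanishes.

\begin{theorem}\label{thm:logp}
Under the assumptions of Theorem~\ref{thm:main}, suppose that
\begin{equation}\label{eq:nlogp}
n\ge\frac{12\,\sigma^2\log(p/\alpha)}{\beta_{\min}^2\,\rho_{2k}} .
\end{equation}
If only (T1) and (T2) are used, then $\Pr(\hS\ne S^*)\le\alpha+\alpha^{-\epsilon}\delta$. If all four tests are used, then $\Pr(\hS\ne S^*)\le\alpha+(k/\alpha^3)^{1+2\epsilon}\delta\log n$.
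\end{theorem}

The proofs, given in Appendix~\ref{app}, show that $S^*$ passes the tests and that the earlier sets do not. For Theorem~\ref{thm:main}, the usual union bound over supports is replaced by the fact that the regions $\{y:\Alg_s(y)=S\}$ are disjoint.

\begin{corollary}\label{cor}
Assume (A1)--(A3) and $\delta\le p^{-c}$ with $c>1$, and fix a small $\epsilon<(c-1)/2$. Let $p\to\infty$ and $\alpha\to0$, with $\alpha^{-1}\log n=p^{o(1)}$ and $n\ge C\log(1/\alpha)$. Then $\Pr(\hS=S^*)\to1$ in each of the following cases:
\begin{itemize}
\item[(i)] \eqref{eq:n} holds, and either $k\le\sqrt p$ or $c>2+4\epsilon$;
\item[(ii)] $n\ge24\sigma^2\log(k/\alpha)/(\beta_{\min}^2\rho_{2k})$, with no further restriction on $k$.
\end{itemize}
\end{corollary}
\begin{proof}
In case (i), \eqref{eq:prob} tends to one. Case (ii) reduces to (i) if $k\le\sqrt p$. Otherwise \eqref{eq:nlogp} holds, and Theorem~\ref{thm:logp} bounds the error by $\alpha+p^{1+2\epsilon-c+o(1)}$.
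\end{proof}

\begin{remark}[Scaling of $n$]
To compare with \cite{VB} at the same error level, take $\alpha=p^{1-c}$ and $\epsilon\le1/c$. Tests (T1) and (T2) then fail with probability at most $2p^{1-c}$, and \eqref{eq:nlogp} reads $n\ge12\sigma^2c\log p/(\beta_{\min}^2\rho_{2k})$. This is $3\rho_{2k}/2$ times the last term of \eqref{eq:VB}. The first two terms are replaced by $n\ge C(c-1)\log p$, which \eqref{eq:VB} implies for large $k$. If only consistency is wanted, $\alpha$ may decrease arbitrarily slowly. In case (i) of Corollary~\ref{cor}, the quantity $n\rho_{2k}\beta_{\min}^2/\sigma^2$ may then diverge arbitrarily slowly.
\end{remark}

\begin{remark}[Absence of $p$]
Theorem~\ref{thm:main} does not conflict with the lower bounds for support recovery in \cite{wain}. The cost of finding $S^*$ when $k$ is known is contained in $\delta$, and it can be small for algorithms that exploit groups or an ordering of the variables. Condition \eqref{eq:n} is what is needed in addition when $k$ and $\sigma$ are unknown.
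\end{remark}

\begin{remark}[Assumptions on $\Alg$ and $X$]
A method that adds noise to $y$ in order to reserve information for validation, as in \cite{TT}, needs the algorithm to succeed at a higher noise level. We assume nothing about $\Alg$ at other noise levels, other signals, or other values of $s$. Moreover, \eqref{eq:bias} needs no condition on $X$ or $\beta_{\min}$, and it remains informative when $\rho_{2k}=0$.
\end{remark}

\section{Connections to Path Rules and Lower Bounds}\label{sec:lower}

A \emph{wrapper} is any estimator of $S^*$, possibly randomized, that may use $y$, $X$ and a complete description of $\Alg$. A \emph{path rule} may use only $y$, $X$ and the path computed at $y$. Examples of path rules are $\Path$, residual ratio thresholding, and any information criterion minimized along the path. In the next theorem, the estimator may also know $\sigma$ and $b$.

\begin{theorem}\label{thm:lower}
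Let $b>0$ and $2\le k\le n/2$.
\begin{itemize}
\item[(a)] Let $0<\rho\le1$, $p=2k$ and $X^TX/n=\rho I+(1-\rho)\mathbf 1\mathbf 1^T$, so that all restricted eigenvalues are at least $\rho$. For every wrapper there is an instance with sparsity $k$ or $k-1$, $\beta_{\min}\ge b$ and $\delta=0$ on which it errs with probability at least
\[
\bar\Phi\Big(\frac{b}{2\sigma}\sqrt{\frac{n\rho k}{k-1}}\Big).
\]
\item[(b)] Let $k\le p\le n$, $X^TX=nI$ and $nb^2/\sigma^2\le\log(p-k+1)$. For every path rule there is an instance with sparsity $k$ or $k-1$, $\beta_{\min}=b$ and $\delta=0$ on which it errs with probability at least $1/4$.
\item[(c)] Fix $\gamma>0$. Let $n=2p\to\infty$, $X^TX=nI$ and $nb^2/\sigma^2=8(1+\gamma)\log p$. There is an algorithm with $\delta\le p^{-2\gamma}$ for all non-zero $\beta^*\in\{0,b\}^p$, such that every wrapper errs with probability at least $p^{-\gamma-o(1)}$ for one of these vectors.
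\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $\Alg_s\equiv\{1,\dots,s\}$. Let $\beta$ equal $b$ on $\{1,\dots,k\}$ and let $\beta'$ equal $bk/(k-1)$ on $\{1,\dots,k-1\}$, with zeros elsewhere. The entries of $\beta-\beta'$ sum to zero, so $\|X(\beta-\beta')\|^2=n\rho b^2k/(k-1)$. The stated bound is the Bayes error for these two Gaussian laws.

(b) Put $\lambda=nb^2/\sigma^2$. Let $P_0$ be the law of $y$ for the support $R=\{1,\dots,k-1\}$. For $k\le j\le p$, let $P_j$ be the law for $R\cup\{j\}$. All non-zero coefficients equal $b$. The average $\bar P$ of $P_k,\dots,P_p$ satisfies $\chi^2(\bar P\|P_0)=(e^\lambda-1)/(p-k+1)\le1$. So the total variation distance between $\bar P$ and $P_0$ is at most $1/2$.

Under $P_j$, use the algorithm $\Alg^j$ that ignores $y$ and lists $R$, then $j$, then the other variables in increasing order. Under $P_0$, draw $J$ from the posterior law of $j$ given $y$ in the mixture, and act as $\Alg^J$. All these instances have $\delta=0$. The conditional law of the path given $y$ is the same under $P_0$ and under the mixture. Hence the joint laws of $y$ and the path are also within $1/2$ in total variation. The error under $P_0$ and the average error under the $P_j$ therefore sum to at least $1/2$. By averaging, the seed used to draw $J$ can be fixed.

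(c) Let $\Alg_s$ select the $s$ largest values of $X_j^Ty$, and put $\lambda=nb^2/\sigma^2$. A union bound over pairs gives $\delta\le p^2\bar\Phi(\sqrt{\lambda/2})\le p^{-2\gamma}$. Under the uniform prior on $\{0,b\}^p$, the Bayes rule thresholds each coordinate. Its error is $1-(1-\bar\Phi(\sqrt\lambda/2))^p=p^{-\gamma-o(1)}$. The zero vector has prior mass only $2^{-p}$.
\end{proof}

By (a), error at most $\alpha$ requires $n\ge(8-o(1))\sigma^2\log(1/\alpha)/(b^2\rho)$ as $k\to\infty$ and $\alpha\to0$. Thus \eqref{eq:n} is sharp, including its constant, for every $\rho\in(0,1]$. In the setting of (b), let $n\beta_{\min}^2/\sigma^2$ tend to infinity more slowly than $\log(p-k+1)$. Then every path rule has worst-case error at least $1/4$, while the error of $\PPT$, with $\alpha$ decreasing slowly enough, tends to zero. Finally, take $\alpha=p^{-2\gamma}$ and $\gamma=1/2$ in (c), so that \eqref{eq:n} holds. It follows that the multiplier of $\delta$ in \eqref{eq:prob} cannot be replaced by $(kn/\alpha)^{o(1)}$.

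\section{Conclusions}\label{sec:conc}

We have answered the question of Vats and Baraniuk. The term $k\log p$ in \eqref{eq:VB} is necessary for $\Path$, and a factor $\log p$ is necessary for every path rule. Neither is necessary for a method that can rerun the algorithm, and the sharp condition is then \eqref{eq:n}.

Some questions remain. We do not know the best exponents of $k$ and $\alpha$ in \eqref{eq:prob}. Our analysis uses the Gaussian form of the noise in an essential way. The constants $C$ and $1/\alpha_0$ given by the proof are large, and we have not studied how to calibrate the tests in small samples.

\appendix
\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:logp}}\label{app}

By rescaling $y$ and the argument of $\Alg$, we may take $\sigma=1$. Let $\mu=X\beta^*$, let $f$ be the density of $y$, and let $\mathcal A_S=\{y:\Alg_{|S|}(y)=S\}$. We regard the rotations for all $r$ as drawn in advance. Put $a=\log(1/\alpha)$ and $\ell_0=\log(16n/\alpha)$.

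We choose the constants in order. First $\epsilon$ is small, so that any absolute multiple of $\tau=\epsilon^2$ that we meet is below $\epsilon$. Then $C$ is large, and then $\alpha_0$ is small. In this way $\ell_0/n$ is as small as we wish and $a$ is as large as we wish. We also have $M\le L_r$, $|\Theta|\le3\tau^{-1}\log n$, and $a\le\ell_j\le2\ell_0$ for $1\le j\le n$. The symbol $O(\cdot)$ hides absolute constants. The symbol $o(\alpha)$ denotes a quantity that depends only on $(\epsilon,\alpha)$ and is negligible relative to $\alpha$ as $\alpha\to0$. For example,
\begin{equation}\label{eq:sum}
\sum_{j\ge1}e^{-(1-\tau)\ell_j}\le\sum_{j\ge1}(\alpha/j)^{1+\tau}=o(\alpha).
\end{equation}

\begin{lemma}\label{lem:sphere}
Let $\zeta$ be uniform on the sphere of radius $\sqrt q$ in a $q$-dimensional subspace $H\subseteq\R^n$.
\begin{itemize}
\item[(i)] If $0\preceq G\preceq I$ and $0<t<1$, then $\Pr(\zeta^TG\zeta\ge x)\le t^{-\operatorname{tr}G/2}e^{-(1-t)x/2}$.
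\item[(ii)] If $v\in H$ is a unit vector and $0\le x\le\sqrt{\tau q}$, then $\Pr(\ip v\zeta\ge(1-\tau)x)\ge\frac12\bar\Phi(\sqrt{1-\tau}\,x)$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $\zeta=\sqrt q\,g/\|g\|$ with $g$ standard Gaussian in $H$. Then $\mathbb E[g^TGg\mid\zeta]=\zeta^TG\zeta$. Let $\lambda_i\in[0,1]$ be the eigenvalues of the compression of $G$ to $H$. Jensen's inequality and $1-(1-t)\lambda_i\ge t^{\lambda_i}$ give
\[
\mathbb Ee^{(1-t)\zeta^TG\zeta/2}\le\prod_i(1-(1-t)\lambda_i)^{-1/2}\le t^{-\operatorname{tr}G/2},
\]
which proves (i). The event in (ii) occurs if $\ip vg\ge\sqrt{1-\tau}\,x$ and $\|g\|^2-\ip vg^2\le q$. These two events are independent. The second has probability at least $1/2$, since the median of a chi-squared variable is at most its mean.
\end{proof}

\paragraph{Dilations identify the noise level.}

\begin{lemma}\label{lem:dil}
There is an event $\mathcal G$, determined by $y$ and of probability at least $1-\alpha/4-\alpha^{-\epsilon}\delta$, on which the following hold. We have $\hS_k=S^*$, and this set passes (T1). Every set $R$ on the path that passes (T1) satisfies, with $e=\Pi^\perp[R]y$,
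\begin{equation}\label{eq:G}
\hs_R^2\le1+5\tau,\qquad\|e\|^2-|\ip e\mu|\ge(1-\tau)q_R,\qquad\|\Pi^\perp[R]\mu\|^2\le8n .
\end{equation}
\end{lemma}
\begin{proof}
For a set $S$ with $|S|\le N$, write $e=\Pi^\perp[S]y$ and $d=q_S+1\ge n/2$. Call $S$ \emph{overfitted} if $\|e\|^2\le2d$ and $\|e\|^2-|\ip e\mu|<(1-\tau)d$. For a sign $\varsigma$, let $B_{S,\varsigma}$ be the set of $y$ for which $S$ is overfitted, $\varsigma\ip e\mu\ge0$, and $T_S^\varsigma y\in\mathcal A_S$. On this set,
\[
\log\frac{f(y)}{f(T_S^\varsigma y)}=\Big(\eta+\frac{\eta^2}2\Big)\|e\|^2-(1+\eta)|\ip e\mu|+\ip e\mu\le\eta(1-\tau)d+\eta^2d .
\]
The linear map $T_S^\varsigma$ multiplies volume by $(1+\eta)^d\ge e^{\eta d-\eta^2d/2}$. Since $\eta\le\tau/3$, a change of variables gives
\[
\Pr(B_{S,\varsigma})\le e^{-\tau\eta d+3\eta^2d/2}\,\Pr(\mathcal A_S)\le e^{-\tau\eta n/4}\,\Pr(\mathcal A_S)=e^{-\ell_0}\Pr(\mathcal A_S).
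\]
For each size $s$, the probabilities $\Pr(\mathcal A_S)$ sum to one. Hence some firm set is overfitted with probability at most $2(N+1)e^{-\ell_0}\le\alpha/8$.

Now take $S=S^*$, so that $e=\Pi^\perp[S^*]w$ and $\ip e\mu=0$. Put $\Delta=3\sqrt{n\ell_0}\le n$. We use the bound $\Pr(\chi^2_d\ge d+2\sqrt{dx}+2x)\le e^{-x}$ of \cite{LM}. It shows that $\|e\|^2\le d+\Delta$ and $\|w\|^2\le2n$, except with probability $2e^{-\ell_0}\le\alpha/8$. The same change of variables gives, for each sign,
\[
\Pr\big(\|e\|^2\le d+\Delta,\ T_{S^*}^\varsigma y\notin\mathcal A_{S^*}\big)\le e^{\eta\Delta+2\eta^2n}\,\delta .
\]
By our choice of constants,
\[
\eta\Delta+2\eta^2n\le\frac{44\,\ell_0^{3/2}}{\tau^2\sqrt n}=\tau^{-2}\,O\big(1+a/\sqrt C\big)\le\epsilon a/2 .
\]
So $\hS_k=S^*$ and this set is firm, outside a further event of probability $(1+2\alpha^{-\epsilon/2})\delta\le\alpha^{-\epsilon}\delta$.

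Let $\mathcal G$ exclude all these exceptional events. On $\mathcal G$, every firm set has $\hs_S^2\ge1-\tau$, and $\hs_{S^*}^2\le1+\tau\le(1+3\tau)(1-\tau)$. Thus $S^*$ passes (T1). If $R$ passes (T1), then $\hs_R^2\le(1+3\tau)(1+\tau)\le1+5\tau$. As $R$ is not overfitted, the second bound in \eqref{eq:G} follows. The third follows from $\|\Pi^\perp[R]\mu\|\le\|e\|+\|w\|$.
\end{proof}

\paragraph{Rotations can be reversed.}
Let $K_{R,\theta}(y,dy')$ be the law of \eqref{eq:rot}. The measure $dy\,K_{R,\theta}(y,dy')$ is symmetric in $(y,y')$. Indeed, given the common fit and residual length, the two residual directions form a uniformly distributed pair of unit vectors with inner product $\sqrt{1-\theta^2}$. Since $\|y'\|=\|y\|$, we also have
\begin{equation}\label{eq:lr}
\log\big(f(y')/f(y)\big)=\ip{\Pi^\perp[R]\mu}{y'-y}.
\end{equation}
In particular, a rotation about $S^*$ satisfies $f(y')=f(y)$ and has the same law as $y$.

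\begin{lemma}\label{lem:rev}
Fix $r$ and $g\in\R$. For each set $R$ of size $r$, fix a value $\theta(R)$ and a Borel set $E_R$ of pairs $(y,y')$ on which $f(y)\le e^gf(y')$. Let $y'$ be a $\theta(\hS_r)$-rotation about $\hS_r$. Then
\[
\Pr\big(\Alg_r(y')=\hS_r,\ (y,y')\in E_{\hS_r}\big)\le e^g\,\Pr\big((y',y)\in E_{\hS_r}\big).
\]
\end{lemma}
\begin{proof}
The left side equals
\[
\sum_{|R|=r}\iint\mathbf 1_{\mathcal A_R}(y)\mathbf 1_{\mathcal A_R}(y')\mathbf 1_{E_R}(y,y')\,f(y)\,K_{R,\theta(R)}(y,dy')\,dy .
\]
Bound $f(y)$ by $e^gf(y')$, exchange $y$ and $y'$ by symmetry, and then drop the factor $\mathbf 1_{\mathcal A_R}(y')$.
\end{proof}

\begin{lemma}\label{lem:gain}
Fix $r$, $g\in\R$, $\ell>0$, a Borel set $B\subseteq\R^n$, and a measurable map $S(\cdot)$ from $\R^n$ to sets of variables. Consider the event that, for some $\theta\in\Theta$, one of the first $M$ $\theta$-rotations $y'$ about $\hS_r$ lowers the gain of $S(y')$ at level $\ell$ and satisfies
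\[
\Alg_r(y')=\hS_r,\qquad y'\in B,\qquad f(y)\le e^gf(y').
\]
Its probability is at most $C_1e^{g-(1-\tau)\ell}\,\Pr(y\in B)$, where $C_1=2M\tau^{-3/2}$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:rev} to each $\theta$ and each of the $M$ rotations. To describe the reversed event, put $R=\hS_r$, $S=S(y)$, $m=|S\setminus R|$, $Q=Q_y(R,S)$ and $Q'=Q_{y'}(R,S)$. The reversed event implies
\[
y\in B,\qquad\ell\le\theta^2(Q+2\ell)\le4\ell,\qquad Q'-Q\ge2\ell+\theta^2m/\tau .
\]
Given $y$, at most $2/\tau$ values of $\theta\in\Theta$ satisfy the second condition. It remains to bound the conditional probability of the third by $\tau^{-1/2}e^{-(1-\tau)\ell}$.

The matrix $P=\Pi[R\cup S]-\Pi[R]$ is a projection of rank at most $m$, and $Q=\|Pe\|^2/\hs_R^2$. If $P=0$ there is nothing to prove. Otherwise choose a unit vector $v$ in its range with $Pe=\|Pe\|v$. Put $\xi=\ip v\zeta$ and $\chi=\|P\zeta\|^2$. By \eqref{eq:rot},
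\begin{equation}\label{eq:Q}
Q'=\big(\sqrt{(1-\theta^2)Q}+\theta\xi\big)^2+\theta^2(\chi-\xi^2).
\end{equation}
By the Cauchy--Schwarz inequality, the first term is at most $Q+\xi^2$. So $Q'-Q\le\zeta^TG\zeta$, where $G=vv^T+\theta^2(P-vv^T)$ satisfies $0\preceq G\preceq I$ and $\operatorname{tr}G\le1+\theta^2m$. The bound follows from Lemma~\ref{lem:sphere}(i) with $t=\tau$, because $\log(1/\tau)\le(1-\tau)/\tau$.
\end{proof}

\paragraph{The true support passes the tests.}
On $\mathcal G$, the set $\hS_k=S^*$ passes (T1). The direction of $\Pi^\perp[S^*]y$ is uniform, and there are at most $p^m$ possibilities of size $m$ for $\hS_s\setminus S^*$. By Lemma~\ref{lem:sphere}(i) with $t=\tau$, the set $S^*$ fails (T2) with probability at most
\[
\sum_{m\ge1}p^m\tau^{-m/2}(p/\alpha)^{-(1+\tau/2)m}=o(\alpha).
\]
Each rotation about $S^*$ has the law of $y$. So $S^*$ fails (T3) with probability at most
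\begin{equation}\label{eq:T3}
|\Theta|L_k\delta\le\tfrac13(k/\alpha^3)^{1+2\epsilon}\delta\log n .
\end{equation}
For each $s>k$, apply Lemma~\ref{lem:gain} with $r=k$, $g=0$, $\ell=\ell_{s-k}$, $B=\R^n$ and $S(\cdot)=\Alg_s$. By \eqref{eq:sum}, the probability that $\hS_k=S^*$ passes (T3) and fails (T4) is $o(\alpha)$.

\paragraph{Smaller sets: proof of Theorem~\ref{thm:logp}.}
For a set $R$ with $|R|<k$, put $m=|S^*\setminus R|\ge1$ and $D=\|\Pi^\perp[R]\mu\|$. We have $\Pi^\perp[R]\mu=Xv$ for a vector $v$ that is supported on $S^*\cup R$ and agrees with $\beta^*$ on $S^*\setminus R$. Hence
\begin{equation}\label{eq:RE}
D^2\ge m\,n\rho_{2k}\beta_{\min}^2 .
\end{equation}
When $D>0$, put $u=\Pi^\perp[R]\mu/D$ and $z=\ip uy=D+\ip uw$. The vector $u$ lies in the range of $\Pi[R\cup S^*]-\Pi[R]$, so
\begin{equation}\label{eq:z}
z^2\le\hs_R^2\,Q_y(R,S^*).
\end{equation}

At most $p^{2m}$ sets $R$ have a given value of $m$. Therefore $\ip uw\ge-2\sqrt{m\log(p/\alpha)}$ for all $R$, except with probability $\sum_{m\ge1}\alpha^{2m}=o(\alpha)$. Suppose that this bound and $\mathcal G$ hold, and that $R=\hS_r$ passes (T1) and (T2) for some $r<k$. Then \eqref{eq:G} and \eqref{eq:z} give
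\[
D\le(2+\sqrt2+O(\tau))\sqrt{m\log(p/\alpha)}<\sqrt{12m\log(p/\alpha)},
\]
which contradicts \eqref{eq:nlogp} and \eqref{eq:RE}. Adding the exceptional probabilities proves both claims of Theorem~\ref{thm:logp}.\qed

\paragraph{Smaller sets: proof of Theorem~\ref{thm:main}.}
Call a set $R$ with $|R|<k$ \emph{separated} if $D^2\ge8(1+\epsilon)a+Cm$. For such a set, and for $\ell=\ell_j$ with $j\le m$,
\begin{equation}\label{eq:sep}
D^2\ge8(1+\epsilon/4)\ell+5m/\tau^2\qquad\text{and}\qquad16\ell^2/D^2\le2a .
\end{equation}
The first bound holds because $\log j\le m$ and $C$ is large. The second holds for large $a$, because the Cauchy--Schwarz inequality gives
\[
\frac{(a+\log j)^2}{D^2}\le\frac a{8(1+\epsilon)}+\frac{\log^2m}{Cm}\le\frac a{8(1+\epsilon)}+\frac1C .
\]

Fix $r<k$. We bound the probability that $\mathcal G$ holds and that $R=\hS_r$ is separated and passes (T1), (T3) and (T4). Note that $m\ge k-r$. Whether $\mathcal G$ holds, $R$ is separated, and $R$ passes (T1) depends only on $y$. We consider such $y$ and distinguish two cases.

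\medskip\noindent\emph{Case 1: $|z|\le D/2$.} We show that $R$ is unlikely to pass (T3). Let $\ell=\ell_j$ with $j=\min\{r+1,k-r\}$, and let $h=(1+\epsilon/4)\ell\le D^2/8$. Define $t\in(0,1]$, $x>0$ and $\theta_*$ by
\[
\frac{D^2(2t-t^2)}8=h,\qquad\frac{D^2(2t+t^2)}8=\frac{x^2}2,\qquad\theta_*=\frac{\sqrt{2t+t^2}}{1+t}.
\]
These numbers depend only on $R$. Since $t\le2t-t^2=8h/D^2$,
\begin{equation}\label{eq:x}
h\le x^2/2=h+D^2t^2/4\le h+16h^2/D^2\le3h .
\end{equation}
Using $\sqrt{1-\theta_*^2}=1/(1+t)$, we also find
\begin{equation}\label{eq:id}
\theta_*Dx-\big(1-\sqrt{1-\theta_*^2}\big)\frac{D^2}2=\frac{D^2t}2=\frac{x^2}2+h,\qquad\theta_*Dx\le2x^2\le12h .
\end{equation}
By \eqref{eq:G}, $\theta_*^2\ge2h/D^2\ge2/n$. So we can fix $\theta=\theta(R)\in\Theta$ with $\theta_*/\sqrt{1+\tau}\le\theta\le\theta_*$. For sets $R$ that are not separated or have $D^2>8n$, define $\theta(R)\in\Theta$ arbitrarily.

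Let $u_\perp$ be the component of $u$ orthogonal to $e=\Pi^\perp[R]y$. Since $z^2\le D|z|=|\ip e\mu|$, \eqref{eq:G} gives
\[
\hs_R^2\|u_\perp\|^2=(\|e\|^2-z^2)/q_R\ge1-\tau .
\]
Call a $\theta$-rotation \emph{good} if $\ip{u_\perp}\zeta\ge(1-\tau)x\|u_\perp\|$. For a good rotation, \eqref{eq:lr} and \eqref{eq:id} give
\begin{align*}
\log\frac{f(y')}{f(y)}&=\theta D\hs_R\ip u\zeta-\big(1-\sqrt{1-\theta^2}\big)Dz\\
&\ge(1-2\tau)\theta_*Dx-\big(1-\sqrt{1-\theta_*^2}\big)\frac{D^2}2\ \ge\ \frac{x^2}2+(1-24\tau)h\ \ge\ \frac{x^2}2+\ell .
\end{align*}

By \eqref{eq:x}, $x$ is large and $x^2\le\tau q_R$. Lemma~\ref{lem:sphere}(ii) then shows that, given $y$, each rotation is good with probability at least $x^2e^{-x^2/2}$. Let $L=\lfloor e^{x^2/2}\rfloor$. By \eqref{eq:sep} and \eqref{eq:x},
\[
x^2/2\le(1+\epsilon/4)^2(\ell+2a)\le(1+\epsilon)\big(\log(r+1)+3a\big).
\]
Thus $L\le L_r$, and also $L\le e^{4\ell}$. The probability that none of the first $L$ $\theta$-rotations is good is at most $e^{-x^2/2}\le e^{-\ell}$.

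Suppose instead that the $i$-th rotation $y'$ is good for some $i\le L$, and that $R$ passes (T3). Then $\Alg_r(y')=R$ and $f(y)\le i^{-1}e^{-\ell}f(y')$. For each fixed $i$, Lemma~\ref{lem:rev} bounds the probability of these two conditions by $e^{-\ell}/i$. Summing over $i\le e^{4\ell}$, we see that Case~1 contributes at most $(2+4\ell)e^{-\ell}\le e^{-(1-\tau)\ell}$. Each $j$ arises from at most two values of $r$. By \eqref{eq:sum}, the total over $r<k$ is $o(\alpha)$.

\medskip\noindent\emph{Case 2: $|z|>D/2$.} We show that $R$ is unlikely to pass both (T3) and (T4). Let $\ell=\ell_{k-r}$ and $Q=Q_y(R,S^*)$. By \eqref{eq:G}, \eqref{eq:z} and \eqref{eq:sep},
\[
n\ge Q\ge\frac{D^2}{4\hs_R^2}\ge2(1+6\tau)\ell+\frac m{\tau^2}.
\]
Hence there is a $\theta\in\Theta$, determined by $y$, such that
\[
V:=\theta^2Q\in\big[2(1+4\tau)\ell,\ 2(1+6\tau)\ell\big].
\]
Note that $V\le9\ell/4$ and $\theta^2m\le\tau^2V\le3\tau^2\ell$.

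Take $\xi$ and $\chi$ as in \eqref{eq:Q} with $S=S^*$. Call a $\theta$-rotation \emph{typical} if
\[
|\xi|\le\tau\sqrt\ell,\qquad|\ip u\zeta|\le\tau\sqrt\ell,\qquad\chi\le2m+\tau\ell .
\]
By Lemma~\ref{lem:sphere}(i) with $t=1/2$, a rotation is atypical with conditional probability at most $4e^{-\tau^2\ell/4}\le e^{-\tau^2\ell/8}$. So one of the first $M$ rotations is typical, except with probability $e^{-\ell}$.

For a typical rotation, \eqref{eq:Q} gives $|Q-Q'-V|\le2\sqrt V|\xi|+\theta^2\chi\le5\tau\ell$. Therefore
\[
\theta^2m/\tau\le3\tau\ell\le Q-Q'-2\ell\le17\tau\ell ,
\]
and $\theta^2(Q'+2\ell)\in[V-17\tau\ell,V]\subseteq[\ell,4\ell]$. Thus \eqref{eq:lower} holds, and the rotation lowers the gain of $S^*$ at level $\ell$.

Next we bound its likelihood ratio. We have $1-\sqrt{1-\theta^2}\le\theta^2(1+\theta^2)/2$ and $D/2<|z|\le\hs_R\sqrt Q$. The latter also gives $\theta^2\le4\hs_R^2V/D^2$. Hence, by \eqref{eq:lr} and \eqref{eq:G},
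\begin{align*}
\log\frac{f(y)}{f(y')}&\le\big(1-\sqrt{1-\theta^2}\big)D|z|+\theta D\hs_R\tau\sqrt\ell\\
&\le\hs_R^2\big((1+\theta^2)V+3\tau\ell\big)\le(1+O(\tau))\Big(2\ell+\frac{16\ell^2}{D^2}\Big).
\end{align*}
By \eqref{eq:sep}, this is at most a non-random number $g=(1+O(\tau))(2\ell+2a)$.

If $R$ passes (T3), then $\Alg_r(y')=R$. If it also passes (T4), then $\Alg_k(y')\ne S^*$, because $\hS_k=S^*$ on $\mathcal G$. Apply Lemma~\ref{lem:gain} with $S(\cdot)\equiv S^*$ and $B=\R^n\setminus\mathcal A_{S^*}$, for which $\Pr(y\in B)=\delta$. Case~2 then contributes at most
\[
e^{-\ell}+C_1e^{(1+O(\tau))(\ell+2a)}\delta\le e^{-\ell_{k-r}}+C_1(k/\alpha^3)^{1+\epsilon}\delta .
\]
The total over $r<k$ is at most $o(\alpha)+C_1k(k/\alpha^3)^{1+\epsilon}\delta$.

\medskip\noindent\emph{Conclusion.} We add the bounds from Lemma~\ref{lem:dil}, from the tests of $S^*$ including \eqref{eq:T3}, and from the two cases. For $\alpha\le\alpha_0$, the sum is
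\[
\frac\alpha4+o(\alpha)+\Big(\alpha^{-\epsilon}+\tfrac13(k/\alpha^3)^{1+2\epsilon}\log n+C_1k(k/\alpha^3)^{1+\epsilon}\Big)\delta\le\alpha+(k^2/\alpha^3)^{1+2\epsilon}\delta\log n .
\]
Outside an event of this probability, $\hS_k=S^*$ passes all four tests and no separated set before it does. So the output is either $S^*$ or a smaller set that satisfies \eqref{eq:bias}. Under \eqref{eq:n}, inequality \eqref{eq:RE} gives
\[
D^2\ge8(1+2\epsilon)am\ge8(1+\epsilon)a+Cm
\]
as soon as $8\epsilon a\ge C$. Every set of size less than $k$ is then separated, and $\hS=S^*$.\qed

\begin{thebibliography}{99}\small
\bibitem{lasso} R. Tibshirani. Regression shrinkage and selection via the lasso. \emph{J. R. Stat. Soc. B}, 1996.
\bibitem{omp} J. Tropp and A. Gilbert. Signal recovery from random measurements via orthogonal matching pursuit. \emph{IEEE Trans. Inf. Theory}, 2007.
\bibitem{VB} D. Vats and R. Baraniuk. Path thresholding: asymptotically tuning-free high-dimensional sparse regression. \emph{AISTATS}, 2014. arXiv:1402.5584.
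\bibitem{ebic} J. Chen and Z. Chen. Extended Bayesian information criteria for model selection with large model spaces. \emph{Biometrika}, 2008.
\bibitem{kim} Y. Kim, S. Kwon and H. Choi. Consistent model selection criteria on high dimensions. \emph{J. Mach. Learn. Res.}, 2012.
\bibitem{BGH} Y. Baraud, C. Giraud and S. Huet. Gaussian model selection with an unknown variance. \emph{Ann. Statist.}, 2009.
\bibitem{rrt} S. Kallummil and S. Kalyani. Signal and noise statistics oblivious orthogonal matching pursuit. \emph{ICML}, 2018.
\bibitem{grrt} S. Kallummil and S. Kalyani. Generalized residual ratio thresholding. arXiv:1912.08637, 2019.
\bibitem{sqrt} A. Belloni, V. Chernozhukov and L. Wang. Square-root lasso: pivotal recovery of sparse signals via conic programming. \emph{Biometrika}, 2011.
\bibitem{scaled} T. Sun and C.-H. Zhang. Scaled sparse linear regression. \emph{Biometrika}, 2012.
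\bibitem{pic} S. Sardy, M. van Cutsem and S. van de Geer. The pivotal information criterion. arXiv:2603.04172, 2026.
\bibitem{NT} M. Ndaoud and A. Tsybakov. Optimal variable selection and adaptive noisy compressed sensing. \emph{IEEE Trans. Inf. Theory}, 2020.
\bibitem{fithian} W. Fithian, J. Taylor, R. Tibshirani and R. J. Tibshirani. Selective sequential model selection. arXiv:1512.02565, 2015.
\bibitem{langsrud} \O. Langsrud. Rotation tests. \emph{Stat. Comput.}, 2005.
\bibitem{SB} R. Shah and P. B\"uhlmann. Goodness-of-fit tests for high dimensional linear models. \emph{J. R. Stat. Soc. B}, 2018.
\bibitem{BC} J. Besag and P. Clifford. Generalized Monte Carlo significance tests. \emph{Biometrika}, 1989.
\bibitem{stab} N. Meinshausen and P. B\"uhlmann. Stability selection. \emph{J. R. Stat. Soc. B}, 2010.
\bibitem{TS} A. Thakurta and A. Smith. Differentially private feature selection via stability arguments, and the robustness of the Lasso. \emph{COLT}, 2013.
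\bibitem{GC} J. Gu and T. T. Cai. Learning sparse support under differential privacy: adaptive algorithms and minimax limits. arXiv:2610.05867, 2026.
\bibitem{shannon} C. Shannon. Probability of error for optimal codes in a Gaussian channel. \emph{Bell Syst. Tech. J.}, 1959.
\bibitem{BHL} Y. Baraud, S. Huet and B. Laurent. Adaptive tests of linear hypotheses by model selection. \emph{Ann. Statist.}, 2003.
\bibitem{wain} M. Wainwright. Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. \emph{IEEE Trans. Inf. Theory}, 2009.
\bibitem{TT} X. Tian and J. Taylor. Selective inference with a randomized response. \emph{Ann. Statist.}, 2018.
\bibitem{LM} B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 2000.
\end{thebibliography}

\end{document}
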